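# Self-Certifying Robust Paths: Distribution-Free Calibration for Bounded Concave Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust path lists the solutions of a robust optimization problem as its uncertainty set grows. It does not say which solution to deploy, because the in-sample performance of each is biased by an unknown amount. We show that a small randomization makes this bias observable. We assume $N$ i.i.d. samples from an arbitrary distribution, a compact convex feasible region, and a reward in $[0,1]$ that is continuous and concave in the decision. Cap the rewards of $j$ samples at independent uniform levels, maximize the sample average, and count the number $k_j$ of caps met with equality. With high probability, two statements hold for all $1\le j<N$ at once. First, the capped solution solves a mean–standard-deviation robust counterpart to within $O((k_j+\log N)/(N-j))$. Second, its optimism is $k_j/j$, less an explicit term of size at most $k_j/N$, up to an error of order $N^{-1/2}+\sqrt{k_j+1}/j$ times a logarithm of $N$. No dimension, covering number or Lipschitz constant enters, and no data are held out. This yields a tuning rule that matches every point of the capped path up to twice that error. The certificate follows from an exact identity: under Poisson sampling, the exponential formula for a fixed decision remains true for the optimized decision after one correction per tight cap.

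## 1 Introduction

A decision $x$ in a compact convex set $\mathcal X\subset\mathbb R^n$ earns a reward $g(x,z)\in[0,1]$, continuous and concave in $x$. The scenario $z$ has an unknown distribution $P$, from which we observe i.i.d. samples $z_1,\dots,z_N$. Write $\mu(x),\sigma(x)$ for the true mean and standard deviation of the reward, and $\hat\mu(x),\hat\sigma(x)$ for their sample versions. We study the robust counterpart

$$
(\mathrm{RC})\qquad \max_{x\in\mathcal X}\ \hat\mu(x)-r\,\hat\sigma(x)-s\,\rho(x),
$$

where $r,s\ge0$ and $\rho$ is an optional continuous convex penalty.

For $g(x,z)=1-\langle z,x\rangle$ and $\rho=0$, this is robust linear optimization over an ellipsoid of radius $r$ built from the sample mean and covariance. If $\rho$ is the support function of a convex body $\mathcal V$, then $s\mathcal V$ is added to that ellipsoid.

Hao and Zhang (2025) call the solutions obtained by varying the radius a *robust path*. For linear objectives, they approximate it by one run of the proximal point method. Their motivation is calibration: radii derived from probabilistic guarantees are too conservative, so users resort to repeated solving and validation. They leave open the treatment of nonlinear objectives and the choice of a solution to deploy. We therefore ask two questions:

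1. Can the true performance along a path be read from the data that produced it, with no model for $P$?
2. Can this information select a solution nearly as good as the best one on the path?

Like Hao and Zhang, we replace the exact path by a surrogate. Ours is designed so that its bias can be counted.

**Definition 1 (Capped Path).** Draw $\zeta_1,\dots,\zeta_N$ independently and uniformly from $[0,1]$, independently of the data. For $j=1,\dots,N$, let $x_j$ be the point of least Euclidean norm that maximizes

$$
\sum_{i\le j}\min\{g(x,z_i),\zeta_i\}+\sum_{i>j}g(x,z_i)-N\rho(x)
$$

over $\mathcal X$. Its *ties* are $K_j=\{i\le j:g(x_j,z_i)=\zeta_i\}$, and $k_j=|K_j|$. Its *corrected mean* is

$$
\tilde\mu_j=\hat\mu(x_j)-\frac{k_j}{j}+\frac1N\sum_{i\in K_j}\zeta_i .
$$

**Contribution.** We answer both questions for the capped path. Fix $\alpha\in(0,1)$ and put

$$
\ell=\log\frac{16N^4}{\alpha}. \tag{1}
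$$

In the setting above, the following hold together with probability at least $1-\alpha$.

1. *The capped path is an approximate robust path.* For every $j<N$, the point $x_j$ solves (RC), at parameters determined by $j/N$ and the data, to within $(4k_j+2\ell)/(N-j)$. The path also tracks the robust path of the unknown distribution (Theorem 2).

2. *The capped path certifies itself.* For every $j$,
$$
|\mu(x_j)-\tilde\mu_j|\ \le\ \varepsilon_j:=\sqrt{2\ell}\left(\frac{\hat\sigma(x_j)}{\sqrt N}+\frac{\sqrt{k_j}}{j}\right)+\frac{4\ell}{j} \tag{2}
$$
(Theorem 3). Once $j\,\hat\sigma(x_j)\ge\sqrt{(k_j+\ell)N}$, we have $\varepsilon_j\le7\hat\sigma(x_j)\sqrt{\ell/N}$. Up to the logarithm, this is the usual width for a validation sample of the full size $N$.

3. *Calibration is automatic.* The point maximizing $\tilde\mu_j-\varepsilon_j$ has true mean at least $\max_j\{\mu(x_j)-2\varepsilon_j\}$ (Theorem 4).

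The main tool is an exact, distribution-free identity (Theorem 1). The certificates concern the capped solutions. We do not claim them for the exact solutions of (RC).

### 1.1 Related Works

**Calibration of uncertainty sets.** One approach makes the set a confidence region (Ben-Tal et al. 2013, Mohajerin Esfahani and Kuhn 2018). Smaller radii are valid asymptotically for a fixed problem (Lam 2019, Duchi et al. 2021). Finite-sample bounds for variance penalties pay for the complexity of the decision class (Maurer and Pontil 2009, Duchi and Namkoong 2019). Yabe and Maehara (2019) reduce this cost by localizing around the optimum. Lam and Qian (2019) select a point of a solution path on held-out data. Bound (2) uses neither a complexity measure of the class nor held-out data.

**Corrections for optimism.** Stein's (1981) formula corrects in-sample performance under Gaussian noise. Gupta and Rusmevichientong (2021) apply it to linear programs, and Bellec and Zhang (2021) compute the variance of the correction. Bellec (2020) treats Gaussian designs. Counts of interpolated points or active constraints serve as degrees of freedom in Li et al. (2007) and Cox and Shi (2019). The correction of Iyengar et al. (2023) does not need normality, but it is asymptotic. Stability bounds are distribution-free, but they need an a priori stability constant (Bousquet and Elisseeff 2002, Feldman and Vondrák 2019). Our assumptions supply no such constant.

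**Scenario optimization.** The closest work is the wait-and-judge theory of Campi and Garatti (2018). It bounds a *violation probability* by an observed count, for every distribution; see also *Foundations and Limits of Risk Guarantees for Scenario Decisions* (2026). For hinge-penalized programs, Garatti and Campi (2022) count all active and violated scenarios. Applied to our capped problem, that count estimates the mean with roughly the accuracy $j^{-1/2}$ of a hold-out set of size $j$. We count only the ties and use the rewards of all $N$ samples, which gives (2).

**Borrowed ideas.** Summing over all possible determining subsets, and comparing the sum across sampling laws, comes from Campi and Garatti. A Poisson form of this idea appears in the theory of stopping sets (Zuyev 1999, Last and Molchanov 2025). Our new step is to introduce random caps and to integrate out the slack caps as well as the irrelevant samples. The Helly argument in Lemma 3 follows Calafiore and Campi (2005). The product in Corollary 1 has the form of the betting statistic of Waudby-Smith and Ramdas (2024).

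### 1.2 Structure of Paper

Section 2 collects definitions and four lemmas. Section 3 proves the identity. Section 4 relates the capped path to the robust path. Section 5 gives the certificate and the tuning algorithm.

## 2 Preliminary

### 2.1 Notations

The following assumption is in force throughout.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^n$ is nonempty, compact and convex. The reward $g:\mathcal X\times\mathcal Z\to[0,1]$ is continuous and concave in $x$, and measurable in $z$. The penalty $\rho$ is continuous and convex on $\mathcal X$. None of these depends on the data, and the samples are i.i.d.

*The maximizer* of a continuous concave function means its maximizing point of least norm. It is the limit of the unique maximizers obtained by subtracting $\delta\|x\|^2$ as $\delta\downarrow0$, so it is measurable in the data. Sample variances use the divisor $N$.

### 2.2 The Robust Path in Utility Form

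For $t\in(0,1]$ let $u_t(y)=y-ty^2/2$. This function is nondecreasing on $[0,1]$, and

$$
u_t(y)-u_t(y-D)=(1-ty)D+\tfrac t2D^2 . \tag{3}
$$

For a distribution $Q$, let $\mu_Q,\sigma_Q$ be the mean and standard deviation of the reward, and put

$$
U^Q_t(x)=\mathbb E_Q\,u_t(g(x,z))-\rho(x).
$$

We write $U_t$ when $Q=P$, and $\hat U_t$ when $Q$ is the empirical distribution.

**Lemma 1.** *Let $t<1$ and let $y$ maximize $U_t^Q$. Put*

$$
s=\frac1{1-t\mu_Q(y)},\qquad r=s\,t\,\sigma_Q(y),\qquad J=\mu_Q-r\sigma_Q-s\rho .
$$

*Then for all $x\in\mathcal X$,*

$$
0\le J(y)-J(x)\le\frac{U_t^Q(y)-U_t^Q(x)}{1-t}.
$$

The proof is in Appendix A. Thus the maximizers of $\hat U_t$ are robust solutions, and near-maximizers are nearly robust. In this paper, *the robust path* means these maximizers for $t\in(0,1)$. Radii larger than those reached in this way are not covered.

### 2.3 Capped Problems

Consider a finite list of pairs $(z_i,c_i)$ with caps $c_i\in[0,1]\cup\{\infty\}$. Its *solution* $\hat x$ is the maximizer of

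$$
\sum_i\min\{g(x,z_i),c_i\}-N\rho(x).
$$

Here $N$ is a fixed number, even if the list has another length.

Put $g_i=g(\hat x,z_i)$. Index $i$ is *slack* if $c_i>g_i$, *tied* if $c_i=g_i$, and *clipped* if $c_i<g_i$. These three sets form the *pattern* $(A,K,C)$, and $k=|K|$.

For any disjoint index sets $A,K$, let $x_{A,K}$ be the maximizer of

$$
\Phi_{A,K}(x)=\sum_{i\in A}g(x,z_i)+\sum_{i\in K}\min\{g(x,z_i),c_i\}-N\rho(x).
$$

This point depends only on the scenarios in $A\cup K$ and the caps in $K$.

**Lemma 2.** *A partition $(A,K,C)$ is the pattern if and only if, at $y=x_{A,K}$,*

$$
c_i>g(y,z_i)\ \text{on }A,\qquad c_i=g(y,z_i)\ \text{on }K,\qquad c_i<g(y,z_i)\ \text{on }C. \tag{4}
$$

*In that case $\hat x=x_{A,K}$.*

*Proof.* Suppose (4) holds at some $y\in\mathcal X$. By continuity, the capped objective equals $\Phi_{A,K}+\sum_Cc_i$ near $y$. A local maximum of a concave function is global, and so is a local minimum of the norm on a convex set. Hence $y$ is the maximizer of one objective if and only if it is the maximizer of the other. Take $y=\hat x$ for one implication and $y=x_{A,K}$ for the other. ∎

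Now take any $y\in\mathcal X$ and put $D_i=g_i-g(y,z_i)\in[-1,1]$. The inequality $\Phi_{A,K}(\hat x)\ge\Phi_{A,K}(y)$ reads

$$
\sum_AD_i+\sum_K\max\{D_i,0\}\ge N(\rho(\hat x)-\rho(y)).
$$

Therefore

$$
\min\Big\{\sum_{A}D_i,\ \sum_{A\cup K}D_i\Big\}\ \ge\ N(\rho(\hat x)-\rho(y))-k. \tag{5}
$$

**Lemma 3.** *Suppose that, given the scenarios, the caps are independent and have no atoms in $[0,1]$. Then almost surely:*

*(i) $k\le n$.*

*(ii) If $\mathcal X$ is a polytope and $F$ is its smallest face containing $\hat x$, then $k\le\dim F$. Equality holds if $g$ and $\rho$ are affine in $x$ and the capped objective has only one maximizing point.*

The proof is in Appendix B.

### 2.4 Sampling Models

A *cap law* is given by a function $S\in C^1[0,1]$ with $S(0)=1$, $S'<0$ and $S(1)\ge0$. A cap has density $-S'$ on $[0,1]$ and equals $\infty$ with probability $S(1)$. Put $\omega=-S/S'$. The *uniform law of rate* $t\in(0,1]$ is

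$$
S(c)=1-tc,\qquad \omega(c)=1/t-c .
$$

Under this law, $\mathbb E\min\{y,c\}=u_t(y)$.

In the *binomial model*, the list has $N$ i.i.d. pairs, each consisting of a scenario from $P$ and an independent cap. In the *Poisson model*, the number of pairs is an independent Poisson variable $M$ with mean $N$.

**Lemma 4.** *Consider an event that depends only on the unordered list of pairs. Its probability at step $j$ of the capped path is at most $4N$ times its probability in either model with the uniform law of rate $j/N$.*

*Proof.* Condition either model on having exactly $j$ finite caps and $N-j$ infinite caps. The unordered list then has the law of step $j$. It suffices to show that this conditioning event has probability at least $1/(4N)$.

In the binomial model, $j$ is a mode of the number of finite caps, so the probability is at least $1/(N+1)$.

In the Poisson model, the two counts are independent with means $j$ and $N-j$. By Stirling's bound, a Poisson variable with integer mean $m\ge1$ equals $m$ with probability at least $1/(e\sqrt m)$. Finally, $e^2\sqrt{j(N-j)}\le4N$, and for $j=N$ we have $e\sqrt N\le4N$. ∎

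## 3 An Exact Identity for Capped Solutions

### 3.1 The Identity

**Theorem 1.** *Consider the Poisson model with any cap law. Let $w,W:\mathcal Z\times[0,1]\to[0,\infty)$ be bounded and measurable. Suppose that $w(z,\cdot)$ is continuously differentiable and that*

$$
\tilde w(z,c):=w(z,c)-\omega(c)\,\partial_cw(z,c)\ge0 .
$$

*Writing $g=g(x,z)$, define*

$$
\Lambda(x)=\int\Big[S(g)\big(w(z,g)-1\big)+\big(1-S(g)\big)\big(W(z,g)-1\big)\Big]P(dz).
$$

*Then*

$$
\mathbb E\Big[e^{-N\Lambda(\hat x)}\prod_{i\in A}w(z_i,g_i)\prod_{i\in K}\tilde w(z_i,g_i)\prod_{i\in C}W(z_i,g_i)\Big]=1. \tag{6}
$$

*Remark.* Take $W=w$. For a decision fixed in advance there are no ties, and (6) is the classical exponential formula for a Poisson sample. Optimizing the decision changes that formula only by replacing $w$ with $\tilde w$ at the ties.

To see why ties measure optimism, consider one sample. Let $g^-$ be its reward at the solution computed without it, and $g^+$ its reward at the solution computed with it uncapped. By the argument of Lemma 2, it is tied exactly when its cap lies in $[g^-,g^+]$. A uniform cap is therefore tied with probability equal to the leave-one-out gap $g^+-g^-$. This observation concerns first moments. Theorem 1 also controls the fluctuations, although different ties may be strongly dependent.

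### 3.2 Proof of Theorem 1

We first integrate out all caps that are not tied.

**Claim 1.** *Fix $z_1,\dots,z_m$. Let $\nu_i$ be finite measures on $[0,1]\cup\{\infty\}$ with densities $f_i$ on $[0,1]$. Let $\Psi\ge0$ be a measurable function of the pattern and the solution. Then*

$$
\int\Psi\,d\nu_1\cdots d\nu_m=\sum_{(A,K,C)}\int_{[0,1]^K}\chi\,\Psi\prod_{A}\nu_i\big((g_i,\infty]\big)\prod_Kf_i(c_i)\prod_C\nu_i\big([0,g_i)\big)\,dc_K. \tag{7}
$$

*On the right, the sum runs over all partitions, the solution is $x_{A,K}$, and $g_i=g(x_{A,K},z_i)$. The factor $\chi$ is the indicator that $g_i=c_i$ for all $i\in K$.*

*Proof.* Split the integral according to the pattern, and describe each piece by (4). The point $x_{A,K}$ does not depend on the caps in $A\cup C$. Integrate these caps first, using Tonelli's theorem. ∎

Put $H(z,c)=S(c)w(z,c)$. Then

$$
h:=-\partial_cH=(-S')\,\tilde w\ge0 .
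$$

Let $\bar H(x)=\int H(z,g(x,z))P(dz)$, and define

$$
I=\sum_{a,k\ge0}\frac{N^{a+k}}{a!\,k!}\int\chi\;e^{-N\bar H(x_{A,K})}\prod_AH(z_i,g_i)\prod_Kh(z_i,c_i)\;dc_K\,dP^{a+k},
$$

where $A=\{1,\dots,a\}$ and $K=\{a+1,\dots,a+k\}$.

**Claim 2.** *The left side of (6) equals $I$.*

*Proof.* Condition on $M=m$ and on the scenarios, and apply (7) to the cap law. Each slack index contributes $S(g_i)w(z_i,g_i)=H(z_i,g_i)$. Each tied index contributes $h(z_i,c_i)$. Each clipped index contributes $(1-S(g_i))W(z_i,g_i)$.

The point $x=x_{A,K}$ does not depend on the clipped scenarios. Integrating each of them gives a factor

$$
\gamma(x)=\int(1-S(g))\,W(z,g)\,P(dz).
$$

There are $m!/(a!\,k!\,q!)$ partitions with sizes $a,k,q$, and by symmetry they contribute equally. Multiply by $e^{-N}N^m/m!$ and sum over $q$. The resulting exponential factor is

$$
\exp\{-N-N\Lambda(x)+N\gamma(x)\}.
$$

Since $\Lambda=\bar H+\gamma-1$, this factor equals $e^{-N\bar H(x)}$. ∎

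**Claim 3.** $I=1$.

*Proof.* Let $\nu_z$ have density $h(z,\cdot)$ on $[0,1]$ and mass $H(z,1)$ at $\infty$. Its total mass is $H(z,0)$, and for $y\in[0,1]$,

$$
\nu_z((y,\infty])=H(z,y),\qquad \nu_z([0,y))=H(z,0)-H(z,y).
$$

Apply (7) with $\nu_i=\nu_{z_i}$ and $\Psi=1$. Integrate the scenarios, multiply by $N^m/m!$, and sum over $m$.

With $H_0=\int H(z,0)P(dz)$, the left side becomes $e^{NH_0}$. On the right, summing over the clipped indices as in Claim 2 produces the factor $e^{N(H_0-\bar H(x_{A,K}))}$. Thus the right side is $e^{NH_0}I$. ∎

Claims 2 and 3 prove Theorem 1. ∎

### 3.3 Corrected Rewards

Define

$$
Y_i=g_i-\omega(g_i)\,\mathbf 1\{i\in K\},\qquad R=1+\max_{[0,1]}\omega .
$$

For a fixed $b\in[0,1]$, put

$$
\Delta_b=\sum_i(Y_i-b)-N(\mu(\hat x)-b),\qquad T_b=\sum_i(Y_i-b)^2 .
$$

**Corollary 1.** *In the Poisson model with any cap law, for $|\tau|\le1/R$,*

$$
\mathbb E\Big[e^{-\tau N(\mu(\hat x)-b)}\prod_i\big(1+\tau(Y_i-b)\big)\Big]=1. \tag{8}
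$$

*Consequently $\mathbb E\Delta_b=0$ and $\mathbb E\Delta_b^2=\mathbb ET_b$. Moreover, for fixed $\lambda,L>0$,*

$$
\Pr\Big\{|\Delta_b|>(R+\lambda)L+\frac{T_b}{2\lambda}\Big\}\le2e^{-L}. \tag{9}
$$

*Proof.* Apply Theorem 1 with $w=W=1+\tau(c-b)$. Both $w$ and $\tilde w=1+\tau(c-\omega(c)-b)$ are nonnegative, which gives (8).

The two moments follow by differentiating (8) at $\tau=0$. The integrand and its first two derivatives are bounded by $2^Me^N(1+MR+N)^2$, which is integrable.

For (9), take $\tau=\pm1/(R+\lambda)$. We have $|Y_i-b|\le R$, and $\log(1+y)\ge y-y^2/(2(1-|y|))$ for $|y|<1$. Since $1-|\tau|R=\lambda|\tau|$, the logarithm of the integrand in (8) is at least

$$
\tau\Delta_b-\frac{|\tau|T_b}{2\lambda}.
$$

Apply Markov's inequality for each sign. ∎

*Remark.* The corrected rewards satisfy the same identity (8) as fresh observations of a fixed decision. Bound (9) contains no factor $\log N$. It also applies to other cap laws: for example, $S(c)=e^{-tc}$ gives a randomized exponential utility, with correction $1/t$ at each tie.

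## 4 Recovering the Robust Path by the Capped Path

**Theorem 2.** *Under Assumption 1, with probability at least $1-\alpha/2$, the following hold for all $j=1,\dots,N$ and $t=j/N$:*

$$
\max_{\mathcal X}\hat U_t-\hat U_t(x_j)\le\frac{4k_j+2\ell}{N}, \tag{10}
$$

$$
\max_{\mathcal X}U_t-U_t(x_j)\le\frac{3k_j+2\ell}{j}. \tag{11}
$$

*In particular, for $j<N$, the point $x_j$ solves (RC), with $r,s$ given by Lemma 1 for the empirical distribution, to within $(4k_j+2\ell)/(N-j)$.*

*Remark.* Inequality (10) bounds the cost of the randomization, while (11) also includes sampling error. The first bound is smaller by a factor of order $t$.

*Proof.* We establish each bound in a sampling model with the uniform law of rate $t$, and then apply Lemma 4.

**Step One: the empirical path.** Work in the binomial model and condition on the scenarios. Let $y$ be the maximizer of $\hat U_t$, and define

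$$
E_i(c)=e^{(g(y,z_i)-c)/2},\qquad Z_i(c)=1-tc+tcE_i(c),\qquad G_i(c)=\frac{tcE_i(c)}{Z_i(c)} .
$$

Then $G_i(0)=0$, $G_i(1)\le1$, and

$$
G_i'(c)=\frac{tE_i(c)\big(1-c(1-tc)/2\big)}{Z_i(c)^2}>0 .
$$

So $G_i$ is the distribution function of a cap, with the remaining mass placed at $\infty$.

Evaluate $E_i$ and $Z_i$ at $g_i$, and put

$$
\mathcal L=\prod_A\frac1{Z_i}\ \prod_K\frac{E_i\big(1-g_i(1-tg_i)/2\big)}{Z_i^2}\ \prod_C\frac{E_i}{Z_i}.
$$

Apply (7) to the uniform law with $\Psi=\mathcal L$. The slack, tied and clipped factors become $1-G_i(g_i)$, $G_i'(c_i)$ and $G_i(g_i)$, respectively. This is the right side of (7) for the laws $G_i$ with $\Psi=1$. Hence $\mathbb E\mathcal L=1$.

Put $D_i=g_i-g(y,z_i)$, so that $E_i=e^{-D_i/2}$ and $Z_i\le e^{1/2}$. Then

$$
\log\mathcal L\ge\frac12\sum_AD_i-\sum_{i=1}^N\Big(\frac{D_i}2+\log Z_i\Big)-k\Big(\frac12+\log2\Big).
$$

Use $\log Z_i\le Z_i-1$, the bound $e^v\le1+v+v^2$ for $|v|\le1$, and (3). These give

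$$
\frac{D_i}2+\log Z_i\le\frac{(1-tg_i)D_i}{2}+\frac{tD_i^2}{4}=\frac{u_t(g_i)-u_t(g(y,z_i))}{2}.
$$

Together with (5), this yields

$$
\log\mathcal L\ge\frac N2\big(\hat U_t(y)-\hat U_t(\hat x)\big)-k(1+\log2).
$$

By Markov's inequality, (10) fails in the binomial model with probability at most $e^{-\ell}$.

**Step Two: the true path.** Work in the Poisson model, and now let $y$ be the maximizer of $U_t$. Put $\tau=t/2$, and apply Theorem 1 with

$$
w(z,c)=e^{\tau(c-g(y,z))},\qquad W=1 .
$$

Since $\omega\le1/t$, we have $\tilde w=(1-\tau\omega)w\ge w/2$.

For $g=g(x,z)$ and $D=g-g(y,z)$, equation (3) gives

$$
(1-tg)(e^{\tau D}-1)\le\tau(1-tg)D+\tau^2D^2=\tau\big(u_t(g)-u_t(g(y,z))\big).
$$

Integrating this inequality bounds $\Lambda(x)$ from above for every $x$. By (5), the logarithm of the integrand in (6) is therefore at least

$$
\tau\sum_{A\cup K}D_i-k\log2-N\Lambda(\hat x)\ \ge\ \tau N\big(U_t(y)-U_t(\hat x)\big)-k(\tau+\log2).
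$$

Except with probability $e^{-\ell}$, it follows that

$$
U_t(y)-U_t(\hat x)\le\frac{(t+2\log2)k+2\ell}{tN}\le\frac{3k+2\ell}{tN}.
$$

**Step Three: all steps at once.** By Lemma 4 and a union bound, the total failure probability is at most $2N\cdot4N\,e^{-\ell}\le\alpha/2$. The last assertion follows from Lemma 1. ∎

## 5 Certifying and Calibrating the Path

### 5.1 A Simultaneous Certificate

**Theorem 3.** *Under Assumption 1, with probability at least $1-\alpha/2$,*

$$
|\mu(x_j)-\tilde\mu_j|\le\varepsilon_j\qquad\text{for all }j=1,\dots,N,
$$

*where $\varepsilon_j$ is defined in (2).*

*Proof.* For each $j$, use the uniform law of rate $t=j/N$, for which $R=1+N/j$. Apply (9) with $L=\ell$ to every

$$
b\in\{1/N,2/N,\dots,1\},\qquad \lambda\in\{1,\dots,N\}.
$$

By Lemma 4, all these inequalities hold on the capped path except with probability

$$
N^3\cdot4N\cdot2e^{-\ell}=\alpha/2 .
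$$

Work on that event and fix $j$. The list has exactly $N$ pairs, and the average of the $Y_i$ is $\tilde\mu_j$. Hence, for every $b$,

$$
\Delta_b=N(\tilde\mu_j-\mu(x_j)).
$$

Choose $b$ on the grid within $1/N$ of $\hat\mu(x_j)$. The triangle inequality gives

$$
\sqrt{T_b}\le\sqrt N\,\hat\sigma(x_j)+\frac{N\sqrt{k_j}}{j}+\frac1{\sqrt N}.
$$

Also $T_b\le N+jR^2\le5N^2$ and $\ell>5/2$. Therefore

$$
\lambda=\max\big\{1,\big\lceil\sqrt{T_b/(2\ell)}\,\big\rceil\big\}
$$

lies on the grid. With this choice, and using $\sqrt{2\ell/N}\le\ell$,

$$
|\Delta_b|\le\sqrt{2\ell T_b}+(R+1)\ell\le\sqrt{2\ell}\Big(\sqrt N\,\hat\sigma(x_j)+\frac{N\sqrt{k_j}}j\Big)+(R+2)\ell .
$$

Divide by $N$ and use $(R+2)/N\le4/j$. ∎

**Example 1 (Why the caps matter).** Let $z$ be uniform on $\{1,\dots,n\}$ with $n\gg N^2$, so that the samples are distinct with high probability. Take

$$
\mathcal X=\Big\{x\in[0,1]^n:\sum_vx_v\le N\Big\},\qquad g(x,z)=x_z,\qquad\rho=0 .
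$$

Every feasible decision has true mean at most $N/n$.

When the samples are distinct, the exact robust solution at every radius is the indicator of the sample. It is a vertex, with sample mean one and sample variance zero. Neither the robust value nor the dimension of its face reveals the overfitting.

The capped solution sets coordinate $z_i$ to $\zeta_i$ for each $i\le j$. All $j$ caps are tied, and

$$
\tilde\mu_j=\frac1N\sum_{i\le j}(2\zeta_i-1),
$$

which is close to zero, as it should be.

### 5.2 The Critical Radius

For $t=j/N<1$, associate with $x_j$ the radius given by the formula of Lemma 1:

$$
r_j=\frac{t\,\hat\sigma(x_j)}{1-t\hat\mu(x_j)} .
$$

Call $x_j$ *safe* if its robust value is a true lower bound, that is, if $\mu(x_j)\ge\hat\mu(x_j)-r_j\hat\sigma(x_j)$.

**Corollary 2.** *On the event of Theorem 3, for every $j\le N/2$ and $t=j/N$:*

*(i) If $r_j\sqrt{(1-t)N}\ge\sqrt{k_j}+3\sqrt\ell$, then $x_j$ is safe.*

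*(ii) If $r_j\sqrt N\le\sqrt{(1-t)k_j}-4\sqrt\ell$, then $x_j$ is not safe.*

*Proof.* Write $k=k_j$, and define $v\ge0$ by

$$
v^2=j\,r_j\hat\sigma(x_j)=Nr_j^2(1-t\hat\mu(x_j)).
$$

Then $r_j\sqrt{(1-t)N}\le v\le r_j\sqrt N$ and $j\hat\sigma(x_j)/\sqrt N\le v$. Safety means that $j(\hat\mu(x_j)-\mu(x_j))\le v^2$. By Theorem 3, the left side is within

$$
\sqrt{2\ell}\,(v+\sqrt k)+4\ell
$$

of a number in $[(1-t)k,k]$.

In case (i),

$$
v^2-k-\sqrt{2\ell}(v+\sqrt k)=(v+\sqrt k)(v-\sqrt k-\sqrt{2\ell})\ge3(3-\sqrt2)\ell>4\ell .
$$

In case (ii), put $\kappa=\sqrt{(1-t)k}\ge\sqrt{k/2}$. Then

$$
\kappa^2-v^2-\sqrt{2\ell}(v+\sqrt k)\ge(\kappa+v)(\kappa-v-2\sqrt\ell)\ge8\ell>4\ell .\qquad∎
$$

*Remark.* When $t$ is small and $k_j\gg\ell$, the threshold for safety is essentially $\sqrt{k_j/N}$, for every distribution. For affine rewards on a polytope, with $\rho=0$ and a unique optimum, $k_j$ is the dimension of the smallest face containing $x_j$ (Lemma 3).

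### 5.3 Algorithm: Selecting a Solution

> **Algorithm 1 (Calibration by Counting Ties).**
>
> **Input:** samples $z_1,\dots,z_N$ and a level $\alpha$.
>
> 1. Draw the caps $\zeta_1,\dots,\zeta_N$.
> 2. For $j=1,\dots,N$, impose cap $j$, compute $x_j$, and count its ties.
> 3. Choose an index $j^\star$ maximizing $\tilde\mu_j-\varepsilon_j$.
>
> **Return:** $x_{j^\star}$ and the certificate $\underline\mu=\tilde\mu_{j^\star}-\varepsilon_{j^\star}$.

Each step is a convex program. If the new cap is slack at the current solution, no re-optimization is needed. For affine rewards on a polytope with $\rho=0$, a step adds one variable and two inequalities to a linear program, followed by the least-norm rule if the optimum is not unique.

**Theorem 4.** *Under Assumption 1, with probability at least $1-\alpha$,*

$$
\mu(x_{j^\star})\ \ge\ \underline\mu\ \ge\ \max_j\{\mu(x_j)-2\varepsilon_j\}. \tag{12}
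$$

*Suppose also that $\rho=0$ and $N\ge2$. Let $y$ maximize $\mu$, and put*

$$
d=7\big(\max_jk_j+2\ell\big)\le7(n+2\ell).
$$

*Then, on the same event,*

$$
\mu(y)-\mu(x_{j^\star})\le2\sigma(y)\sqrt{\frac dN}+\frac{3d}N+\sqrt{\frac{2\ell}N}. \tag{13}
$$

*Proof.* Work on the events of Theorems 2 and 3 and Lemma 3. Theorem 3 gives

$$
\mu(x_j)\ge\tilde\mu_j-\varepsilon_j\ge\mu(x_j)-2\varepsilon_j
$$

for every $j$, which proves (12).

If $\rho=0$, then $U_t=\mu-\frac t2(\mu^2+\sigma^2)$. For $j\le N/2$ and $t=j/N$, inequality (11) therefore implies

$$
\big(\mu(y)-\mu(x_j)\big)\Big(1-\frac t2\big(\mu(y)+\mu(x_j)\big)\Big)\le\frac t2\sigma(y)^2+\frac{3k_j+2\ell}j .
$$

The second factor on the left is at least $1/2$. Since $\hat\sigma\le1/2$ and $2\sqrt{2\ell k_j}\le k_j+2\ell$, we also have

$$
2\varepsilon_j\le\sqrt{\frac{2\ell}N}+\frac{k_j+10\ell}j .
$$

Combining these bounds with (12) gives, for every $j\le N/2$,

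$$
\mu(y)-\mu(x_{j^\star})\le\frac{\sigma(y)^2j}{N}+\frac dj+\sqrt{\frac{2\ell}N}.
$$

Let $j_0=\sqrt{dN}/\sigma(y)$, interpreted as $\infty$ if $\sigma(y)=0$.

- If $j_0\le\lfloor N/2\rfloor$, take $j=\lceil j_0\rceil$. The first two terms sum to at most $2\sigma(y)\sqrt{d/N}+1/N$.
- Otherwise take $j=\lfloor N/2\rfloor\ge N/3$. They sum to at most $\sigma(y)\sqrt{d/N}+3d/N$.

Both cases give (13). ∎

*Remark (Shapes).* To compare $m$ penalties fixed in advance, such as support functions of boxes and budget sets of several sizes, run one capped path for each and replace $\alpha$ by $\alpha/m$ in (1). The solution with the largest certificate then satisfies (12), with the maximum taken over all $m$ paths.

*Remark (Rate).* In (13), no logarithm multiplies the dimension and no Lipschitz constant appears. The worst-case order $\sqrt{n/N}$ cannot be improved, because classification on $n$ points is the special case $\mathcal X=[0,1]^n$ (Devroye and Lugosi 1995). Under boundedness alone, uncapped sample-average optimization can overfit even in two dimensions (Feldman 2016).

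## 6 Conclusion

For i.i.d. data and bounded concave rewards, random caps produce an approximate robust path whose optimism can be read from its ties. This gives a finite-sample, distribution-free rule for choosing a solution on the path. Three questions remain open here.

- *Unbounded or dependent data.* The certificate uses a known range for the rewards, and the identity uses independence.
- *Sharper widths.* The term $4\log N$ in (1) comes from conditioning and union bounds, and is absent from (9). We also have not shown that every estimator must incur the term $\sqrt{k_j}/j$.
- *Hard constraints on an expected reward.* In a constraint, removing a clipped sample changes the feasible region, so Lemma 2 does not apply. Only the penalized form is covered.

## Appendix A: Proof of Lemma 1

Write $g=g(x,z)$, $g^\star=g(y,z)$ and $m=\mu_Q(y)$. The reward is concave, $u_t$ is nondecreasing, and $\rho$ is convex. Hence, for $\theta\in[0,1]$,

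$$
U_t^Q(y)\ge U_t^Q(y+\theta(x-y))\ge\mathbb E_Qu_t\big(g^\star+\theta(g-g^\star)\big)-\rho(y)-\theta(\rho(x)-\rho(y)).
$$

Equality holds at $\theta=0$, so the derivative of the last expression at zero is nonpositive. With

$$
q=s(1-tg^\star)=1-st(g^\star-m),
$$

this says that

$$
\mathbb E_Q[qg]-s\rho(x)\le\mathbb E_Q[qg^\star]-s\rho(y)=J(y).
$$

By Cauchy–Schwarz, $\mathbb E_Q[qg]\ge\mu_Q(x)-r\sigma_Q(x)$. Thus $J(x)\le J(y)$.

Next, $2\sigma_Q(y)\sigma_Q(x)\le\sigma_Q(y)^2+\mathbb E_Q(g-m)^2$, with equality at $x=y$. Therefore

$$
\frac{J(x)}s=(1-tm)\mu_Q(x)-t\sigma_Q(y)\sigma_Q(x)-\rho(x)\ \ge\ U_t^Q(x)-\frac t2\big(\sigma_Q(y)^2+m^2\big),
$$

again with equality at $x=y$. Subtract the two cases and use $s\le1/(1-t)$. ∎

## Appendix B: Proof of Lemma 3

Condition on the scenarios. In part (i), take $F=\mathcal X$. Let $(A,K,C)$ be the pattern, and define

$$
\Phi(y)=\sum_Ag(y,z_i)-N\rho(y),\qquad B_i=\{y\in F:g(y,z_i)\ge c_i\}\quad(i\in K).
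$$

Let $\mathcal D$ consist of those $y\in F$ for which either $\Phi(y)>\Phi(\hat x)$, or $\Phi(y)=\Phi(\hat x)$ and $\|y\|<\|\hat x\|$. The sets $\mathcal D$ and $B_i$ are convex.

On $\bigcap_KB_i$, the function $\Phi_{A,K}$ equals $\Phi+\sum_Kc_i$. By Lemma 2, this intersection is disjoint from $\mathcal D$. Every $B_i$ contains $\hat x$. Helly's theorem, applied in the affine hull of $F$, therefore gives $K_0\subseteq K$ with

$$
|K_0|\le\dim F,\qquad \mathcal D\cap\bigcap_{i\in K_0}B_i=\varnothing .
$$

So $\hat x$ is the maximizer of $\Phi$ over $F\cap\bigcap_{K_0}B_i$. This point is determined by $F$, $A$, $K_0$ and the caps in $K_0$.

Fix any of the finitely many triples $(F,A,K_0)$. A cap outside $K_0$ is independent of the point just described and has no atoms in $[0,1]$. It is thus tied at that point with probability zero. Hence $K=K_0$ almost surely, which proves both inequalities.

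Finally, suppose that $\mathcal X$ is a polytope, $g$ and $\rho$ are affine, and $k<\dim F$. Some nonzero direction parallel to $F$ then preserves all the tied rewards. The capped objective is affine on a short segment through $\hat x$ in that direction. It is maximal at an interior point of this segment, so it is constant there. Its maximizing point is therefore not unique. ∎
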